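# Multi-Antenna Scheduling with Dynamic Channel Feedback: $O((M/\varepsilon)\log\log\mathrm{SNR})$ Messages for Any Number of Independent Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station with $M$ antennas needs the channels of the users it should serve, but cannot tell who they are without asking. We study the cost of asking in the broadcast-and-report model of Karaca et al., where messages are exact and collision free and each takes a fraction $\beta$ of a slot. Let $\gamma$ be the peak SNR, $C=\ln(1+\gamma/M)$ and $L=1+\ln(1+C)$. Suppose that the users have one antenna each, and that their channels are independent across users and i.i.d. over slots, with unknown and possibly unequal distributions. Our algorithm finds a $1-\varepsilon$ fraction of the maximum weighted sum rate with $O(ML/\varepsilon)$ expected messages per slot, whatever the number $N$ of users. With the overhead charged, it stabilizes a $1-O(\sqrt{\beta ML})$ fraction of the entire full-information capacity region. Both orders are optimal in the worst case, including the factor $L$, when $\gamma\ge M$ and $\varepsilon$ (respectively $\sqrt{\beta ML}$) lies between $1/\max\{M,C^{1/4}\}$ and a small constant. For arbitrarily correlated and non-stationary channels, a variant uses $O((1/\varepsilon+\log(2ML))\log(2N))$ additional expected messages.

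## I. Introduction

Max-Weight scheduling stabilizes a wireless downlink whenever this is possible, provided that channel state information (CSI) is free [2]. If each report takes a fraction $\beta$ of a slot, polling $N$ users leaves only $1-\beta N$ for data. A large population then uses up the gain that it was meant to provide.

Karaca, Sarikaya, Ercetin, Alpcan and Boche [1] proposed spending a little downlink time to save many reports. Their SDF algorithm probes the user with the longest queue, broadcasts its rate, and hears only from users with higher rates. It needs no statistics. Its overhead is still linear in $N$, however, and it serves one user per slot. They name multichannel systems, which serve several users at once, as the next step.

Serving several users changes the problem most when they share an antenna array. A user with a short queue and a weak channel may be worth serving because its direction is unoccupied. A strong user may be redundant. No fixed ranking tells the users who should stay silent, and it is not evident that a small set of users can be nearly optimal at all.

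We ask how much feedback the whole capacity region of this downlink requires. With $C$ and $L$ as in the abstract, our contributions are the following.

- For every channel realization and all weights, $k$ greedy selections reach a $1-64ML/k$ fraction of the maximum weighted sum rate (Theorem 6).
- For independent channels, each selection costs at most seven expected messages. A single stale sample per user replaces all statistics. The resulting policy supports a $1-61\sqrt{\beta ML}$ fraction of the capacity region for every $N$ (Theorem 8).
- For arbitrary channel sequences, $O(ML/\varepsilon+(1/\varepsilon+\log(2ML))\log(2N))$ expected messages give accuracy $\varepsilon$ (Theorem 11).
- In the parameter range stated in the abstract, no policy improves the worst-case orders $ML/\varepsilon$ and $\sqrt{\beta ML}$, even if it knows all statistics (Theorem 13).

These are scaling laws. The constants are large, and we have not optimized them.

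Section II reviews earlier work and Section III gives the model. Section IV presents the algorithm. Sections V and VI treat independent and arbitrary channels, Section VII proves the converse, and Section VIII concludes.

## II. Related Works

Three goals are set in [1] for scheduling with limited feedback: simplicity, high performance, and operation without statistics, even on correlated or non-stationary channels. We measure performance by the rate region and group the literature accordingly.

**Scheduling with costly feedback.** Throughput-optimal policies under limited probing are given in [3], [4], using the channel distributions in the general case. Threshold feedback [5] and opportunistic splitting [6] find a single good user cheaply when the distribution is known. For arbitrary inputs, a maximum can be found with $O(\log N)$ expected broadcasts and reports [7].

**Multi-antenna feedback.** Random beamforming attains the optimal growth of the sum rate in $N$ [8], and thresholds let few users report [9], [10]. The closest work is that of Bayesteh and Khandani [11]. For i.i.d. Rayleigh users at fixed SNR, they show that the fraction of sum capacity can tend to one as $N\to\infty$ exactly when the mean number of reporters diverges. These results concern the sum rate, a known symmetric distribution and a many-user limit. Ours cover the whole region, unknown unequal distributions and every $N$. We know of no earlier bound in this generality that is independent of $N$.

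**Sparse log-determinant maximization.** The sum capacity is attained with at most $M^2$ active users [12]. Our update is of the Frank–Wolfe and Fedorov type [13], [14]. For a single determinant, supports of size about $M/\varepsilon$ are familiar from ellipsoid rounding and optimal design [15], [16]. Queue weights produce up to $N$ nested determinants, and handling them together is our main task. The proof uses sequential leverage scores, as in [17]. One of our lower bounds uses the complete graph, the standard hard example in spectral sparsification [18].

**Samples in place of distributions.** The coin argument in Lemma 7 comes from single-sample prophet inequalities [19]. We apply it to many adaptively chosen objectives with one sample. Section VI draws on threshold greedy selection with sampling [20] and on sample-path drift analysis [21].

## III. System Model

A base station (BS) with $M$ antennas and unit power serves $N$ single-antenna users with unit Gaussian noise. In slot $t$, user $n$ knows its own channel $h_n(t)\in\mathbb C^M$, where $\|h_n(t)\|^2\le\gamma$. Write $H=(h_1,\dots,h_N)$, and let $\mathcal R(H)$ be the capacity region of this broadcast channel in nats. Throughout,
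$$C=\ln(1+\gamma/M),\qquad L=1+\ln(1+C).$$
The channels are called *independent* if they are independent across users and i.i.d. over slots. Different users may have different distributions.

### A. Channel Probing Model

A message is a broadcast by the BS or a report by one user. It carries at most one channel vector, one user index and a constant number of scalars. After a broadcast, each user decides whether to report, using its own channel and what it has heard from the BS.

As in [1], messages are exact, reports do not collide, silence is free, and only users that have reported can be served. If slot $t$ needs $K(t)$ messages and the BS chooses $r(t)\in\mathcal R(H(t))$, then
$$D(t)=[1-\beta K(t)]^+r(t),\qquad Q(t+1)=[Q(t)+A(t)-D(t)]^+ .$$
Thus a slot whose feedback does not finish carries no data. The queues start empty. Unless stated otherwise, the arrivals $A(t)$ are i.i.d. and independent of the channels, with mean $\lambda$ and finite second moments. We write $|p|=\sum_np_n$ for a nonnegative vector $p$.

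**Definition 1.** The network is *stable* if $\limsup_{T\to\infty} T^{-1}\sum_{t<T}\mathbb E|Q(t)|<\infty$.

**Definition 2.** For channels that are i.i.d. over slots, the *hypothetical rate region* is
$$\Lambda_h=\{\mathbb E\,r(H):\ r(H)\in\mathcal R(H)\}.$$
This is the region available with free CSI. A policy *supports* $\rho\Lambda_h$ if it stabilizes every $\lambda$ such that $\lambda+\delta\mathbf 1\in\rho\Lambda_h$ for some $\delta>0$.

### B. Weighted Sum Rate

Given weights $w\ge0$, let $W(w,H)=\max_{r\in\mathcal R(H)}w\cdot r$. Number the users so that $w_1\ge\dots\ge w_N$. For $p\in\mathbb R_+^N$, put
$$r_n(p)=\ln\frac{\det(I+\sum_{i\le n}p_ih_ih_i^\dagger)}{\det(I+\sum_{i<n}p_ih_ih_i^\dagger)},\qquad S_x(p)=\sum_{n:\,w_n>x}p_nh_nh_n^\dagger,$$
$$F(p)=\sum_nw_nr_n(p)=\int_0^\infty\ln\det(I+S_x(p))\,dx .$$
We use the following standard consequence of uplink–downlink duality and the optimality of dirty-paper coding.

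**Theorem 3** ([22], [23]). *If $|p|\le1$, then $r(p)\in\mathcal R(H)$, and achieving it requires only the channels of the users with $p_n>0$. Moreover, $W(w,H)=F^*:=\max_{|p|\le1}F(p)$.*

## IV. Greedy Dynamic Feedback (GDF) Algorithm

Time is divided into frames of $N$ slots. In the $n$th slot of frame $f$, the BS sends $Q_n(fN)$ to user $n$, which returns its current channel. These two values are the weight $w_n$ and the *stale channel* $\tilde h_n$ throughout frame $f+1$. This costs two messages per slot. No data is sent in frame $0$.

Given $p$, the *score* of a weight $v$ and a channel $h$ is
$$\phi_p(v,h)=\max_{0\le s\le1}\int_0^\infty\ln\det\!\big(I+(1-s)S_x(p)+s\mathbf 1_{\{v>x\}}hh^\dagger\big)\,dx. \tag{1}$$
This is a concave maximization in one variable. User $n$ has a current score $\phi_p(w_n,h_n)$ and a stale score $\phi_p(w_n,\tilde h_n)$. In each slot, all $2N$ current and stale channels receive independent uniform tags, which break ties between scores.

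> **GDF Algorithm** (one slot, parameter $k$). Start with $p=0$ and $\mathcal U=\{1,\dots,N\}$.
>
> *(1) Probing decision.* Perform the following selection $k$ times.
>
> - Step 1: If $\mathcal U$ is empty, go to Step 4. Otherwise let $i^*\in\mathcal U$ have the highest stale score.
> - Step 2: Broadcast $i^*$, with its stale score and tag as the threshold.
> - Step 3: User $i^*$ reports. So does every user in $\mathcal U$ whose current score beats the threshold. Remove the reporters from $\mathcal U$. If none of them beats the threshold, return to Step 1.
> - Step 4: Let $n^*\notin\mathcal U$ have the highest current score, and let $s$ attain it in (1). Set $p\leftarrow(1-s)p+se_{n^*}$ and broadcast $(w_{n^*},h_{n^*},s)$.
>
> *(2) Scheduling decision.* Transmit at rates $r(p)$.

The broadcasts in Step 4 let every user compute its score. When Step 4 is reached, every user still in $\mathcal U$ has been beaten by a reporter. Hence $n^*$ maximizes the current score over all $N$ users, whatever the stale channels are.

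**Intuition:** The score measures what a user adds to those already chosen. The best stale score is about as likely to be beaten as not, so it is a threshold that few users exceed. Steps 1–3 adapt the probe-and-broadcast step of SDF to this threshold.

### A. Analysis of the GDF Algorithm

We use two standard facts about $M\times M$ matrices. For $X,Y\succ0$,
$$\ln\det X\le\operatorname{tr}(YX)-M-\ln\det Y. \tag{2}$$
For $X'\succeq X\succ0$ and $Y\succeq0$,
$$\ln\det(X'+Y)-\ln\det X'\le\ln\det(X+Y)-\ln\det X. \tag{3}$$
Define
$$\Psi(p)=\int_0^\infty\operatorname{tr}\big[S_x(p)(I+S_x(p))^{-1}\big]dx,$$
$$\Gamma_n(p,\alpha)=F(p+\alpha e_n)-F(p)=\int_0^{w_n}\ln\big(1+\alpha h_n^\dagger(I+S_x(p))^{-1}h_n\big)dx .$$
Then $0\le\Psi\le F$. The function $\Psi$ is nondecreasing in $p$, and $\Gamma_n$ is nonincreasing in $p$.

**Lemma 4.** *If $p'\ge p$ and $a\ge0$, then*
$$(1+a)\Big[F\Big(\frac{p'}{1+a}\Big)-F(p)\Big]\ge F(p')-F(p)-\Big(a+\frac{a^2}2\Big)\Psi(p).$$

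*Proof.* Let $c=1/(1+a)$. By (3) and concavity,
$$F(cp')-F(cp)\ge F(p+c(p'-p))-F(p)\ge c\,[F(p')-F(p)].$$
The function $u\mapsto F(e^up)$ is convex, since $\ln(1+e^uz)$ is convex for each eigenvalue $z\ge0$. Its derivative at $0$ is $\Psi(p)$. Therefore $F(cp)\ge F(p)-\Psi(p)\ln(1+a)$. Add the two inequalities and use $(1+a)\ln(1+a)\le a+a^2/2$. ∎

The next lemma is the main tool. Suppose that power has price $\mu$ and that each addition of a user has a fee $\tau$. If no single addition is profitable, the lemma bounds the optimum, with no dependence on $N$.

**Lemma 5.** *Let $m\ge1$ be an integer, $p\in\mathbb R_+^N$ and $\mu,\tau\ge0$. If $\Gamma_n(p,\alpha)\le\mu\alpha+\tau$ for all $n$ and all $\alpha\in[0,1/m]$, then*
$$F^*\le F(p)-\Psi(p)+\mu+3Mm\tau+\frac{3L}{m}F^* .$$
*If all weights are equal, $L$ may be replaced by $1$.*

*Proof.* We may assume $F^*>0$. Let $p^*$ be optimal, $r_n=r_n(p^*)$ and $y_n=\sqrt{p_n^*}\,h_n$. Then $\sum_nw_nr_n=F^*$. Since $\sum_n\|y_n\|^2\le\gamma$, we also have $\sum_nr_n\le MC$.

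*Step 1: rounding the weights.* Put $b=F^*/(MC)$ and
$$x_j=b\big((1+C)^{j/m}-1\big),\qquad 0\le j\le m,$$
so that $x_0=0$ and $x_m=F^*/M$. Round each weight below $x_m$ down to this grid, and keep the other weights. The new weights $w'_n$ are in the same order, and $w_n-w_n'\le(w_n+b)\ln(1+C)/m$. Hence
$$\sum_nw_n'r_n\ge F^*-\frac{2\ln(1+C)}mF^*. \tag{4}$$
In sums involving the $y_n$, we now omit users with $w'_n=0$ or $y_n=0$. This changes no remaining $r_n$.

For $x\ge0$, let $T_x=\{n:w_n'>x\}$ and $X_x=I+\sum_{n\in T_x}y_ny_n^\dagger$. The left side of (4) equals $\int_0^\infty\ln\det X_x\,dx$. Define
$$\nu_n(x)=y_n^\dagger X_x^{-1}y_n\quad(n\in T_x),\qquad \sigma_n=y_n^\dagger\Big(I+\sum_{i:\,w_i'\ge w_n'}y_iy_i^\dagger\Big)^{-1}y_n .$$
Monotonicity of the inverse and the matrix determinant lemma give
$$\nu_n(x)\le\sigma_n\le y_n^\dagger\Big(I+\sum_{i\le n}y_iy_i^\dagger\Big)^{-1}y_n=1-e^{-r_n}\le r_n .$$
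Also $\sum_{n\in T_x}\nu_n(x)=M-\operatorname{tr}X_x^{-1}$ and $x\sum_{n\in T_x}r_n\le F^*$. Thus
$$\sum_{n\in T_x}\nu_n(x)\le\min\{M,F^*/x\}. \tag{5}$$
By the same trace bound, the $\sigma_n$ at each of the grid points $x_1,\dots,x_{m-1}$ sum to at most $M$. Those with $w_n'\ge x_m$ sum to at most $F^*/x_m=M$. Together with $\sum_nr_n\le MC$, this gives
$$\sum_n\sigma_n\le M\min\{m,C\}. \tag{6}$$

*Step 2: splitting the optimal powers.* We treat $p_n^*$ as $\pi_n$ equal pieces, where $\pi_n$ need not be an integer. Let
$$\pi_n=\sigma_n(\kappa_0+\kappa w_n')+mp_n^*,\qquad \kappa_0=\max\{1,m/C\},\qquad\kappa=Mm/F^* .$$
Then $\pi_n\ge\nu_n(x)$ and $p_n^*/\pi_n\le1/m$. By (6) and $\sum_n\sigma_nw_n'\le F^*$,
$$\sum_n\pi_n\le3Mm. \tag{7}$$
For $n\in T_x$ we have $\nu_n(x)/\pi_n\le1/(\kappa_0+\kappa x)$. So (5) gives
$$\int_0^\infty\sum_{n\in T_x}\frac{\nu_n(x)^2}{\pi_n}\,dx\le\int_0^{F^*/M}\frac{M\,dx}{\kappa_0+\kappa x}+\int_{F^*/M}^\infty\frac{F^*dx}{\kappa x^2}=\frac{F^*}m\Big[\ln\Big(1+\frac m{\kappa_0}\Big)+1\Big]\le\frac{LF^*}m. \tag{8}$$

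*Step 3: comparison with $p$.* Fix $x$. Write $S=S_x(p)$, $\nu_n=\nu_n(x)$ and $z_n=y_n^\dagger(I+S)^{-1}y_n$, and take sums over $T_x$.

By the Cauchy–Binet formula, $\det(I+\sum e^{u_n}y_ny_n^\dagger)$ is a polynomial in the $e^{u_n}$ with nonnegative coefficients. Its logarithm is therefore convex in $u$, and its gradient at $0$ is $(\nu_n)$. Take $e^{u_n}=\nu_n/z_n$, and then apply (2) with $Y=(I+S)^{-1}$:
$$\begin{aligned}
\ln\det X_x&\le\ln\det\Big(I+\sum\frac{\nu_n}{z_n}y_ny_n^\dagger\Big)+\sum\nu_n\ln\frac{z_n}{\nu_n}\\
&\le\ln\det(I+S)-\operatorname{tr}\big[S(I+S)^{-1}\big]+\sum\nu_n\Big(1+\ln\frac{z_n}{\nu_n}\Big).
\end{aligned} \tag{9}$$
For $0<s\le1$ and $v>0$, concavity of the logarithm gives
$$\ln(1+v)\ge s\ln(v/s)-(1-s)\ln(1-s)\ge s\ln(v/s)+s(1-s).$$
With $s=\nu_n/\pi_n$ and $v=z_n/\pi_n$, this becomes
$$\nu_n\Big(1+\ln\frac{z_n}{\nu_n}\Big)\le\pi_n\ln\Big(1+\frac{z_n}{\pi_n}\Big)+\frac{\nu_n^2}{\pi_n}.$$
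Insert this in (9) and integrate over $x$. Using $w_n'\le w_n$ and (8),
$$\sum_nw_n'r_n\le F(p)-\Psi(p)+\sum_n\pi_n\Gamma_n(p,p_n^*/\pi_n)+\frac{LF^*}m .$$
By the hypothesis and (7), the sum on the right is at most $\mu+3Mm\tau$. Now (4) proves the claim.

For equal weights, omit the rounding and take $\pi_n=m(\sigma_n+p_n^*)$. Then $\sum_n\sigma_n\le M$, so (7) holds. The left side of (8) is at most $\Psi(p^*)/m\le F^*/m$. ∎

**Theorem 6.** *For all $N$, all weights and all channels with $\|h_n\|^2\le\gamma$, GDF ends with*
$$F(p)\ge\Big(1-\frac{64ML}k\Big)W(w,H).$$
*For equal weights, $L$ may be replaced by $1$, and no bound on the channels is needed.*

*Proof.* Consider a selection that starts at $p$ with relative gap $g=1-F(p)/F^*>0$, and let $\Delta$ be its gain. It does at least as well as moving to $(p+\alpha e_n)/(1+\alpha)$, for any $n$ and $\alpha\ge0$. By Lemma 4,
$$\Gamma_n(p,\alpha)\le(1+\alpha)\Delta+(\alpha+\alpha^2/2)\Psi(p).$$
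So Lemma 5 applies for every $m$, with $\tau=\Delta$ and $\mu=\Delta+(1+\frac1{2m})\Psi(p)$. Since $\Psi(p)\le F^*$,
$$gF^*\le4Mm\Delta+\frac{7L}{2m}F^* .$$
Choose $m=\lceil7L/g\rceil\le8L/g$. Then $\Delta/F^*\ge g^2/(64ML)$. Each selection therefore closes the gap or increases $1/g$ by at least $1/(64ML)$. ∎

## V. Performance of GDF with Independent Channels

Each selection uses a score that depends on earlier reports, and silence also reveals information. We first show that the same stale table remains useful throughout the slot.

**Lemma 7.** *Fix $w$. Suppose that the $2N$ current and stale channels are mutually independent, and that $\tilde h_n$ has the law of $h_n$. Let $\mathcal P$ record the unordered pair of tagged channels of each user. Given $\mathcal P$, the $k$ selections use at most $7k$ messages in expectation.*

*Proof.* Given $\mathcal P$, an independent fair coin for each user decides which member of its pair is current. We reveal these coins only when needed. Our invariant is that the run so far is determined by $\mathcal P$ and the coins of the users outside $\mathcal U$, and that no coin in $\mathcal U$ has been revealed.

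Call one execution of Steps 1–3 a round. By the invariant, $p$ is determined at the start of a round. We can therefore list the $2|\mathcal U|$ channels in decreasing order of score without revealing a coin.

Walk down this list, revealing a user's coin when that user is first met, and stop at the first stale entry. This entry belongs to $i^*$ and is the threshold. The entries before it are exactly the current channels that beat the threshold. Thus the users whose coins were revealed are exactly the reporters. They leave $\mathcal U$, so the invariant is preserved.

Call a coin heads if the entry at which it is revealed is current. The revealed coins form a fair sequence. A round that begins with tails uses one coin and returns to Step 1. A round that begins with heads completes the selection, and stops no later than the next tails.

A selection therefore has at most $2$ rounds and $2+2$ reports in expectation. Exhausting $\mathcal U$ only lowers these numbers. With the broadcast in Step 4, the total is at most $7$. ∎

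**Theorem 8.** *For independent channels and any $N$, GDF uses at most $7k+2$ expected messages per slot. It supports $\rho\Lambda_h$, where*
$$\rho=\Big(1-\frac{64ML}k\Big)\big(1-(14k+4)\beta\big),$$
*whenever both factors are positive. If $61\sqrt{\beta ML}<1$, then $k=\lceil2\sqrt{ML/\beta}\,\rceil$ gives*
$$\rho\ge1-61\sqrt{\beta ML}.$$

*Proof.* Consider a slot $t$ in frame $f+1$, and condition on the history before frame $f$. This fixes $w=w(t)=Q(fN)$. The stale table $\tilde H$ and the current channel $H$ are drawn afterwards, so Lemma 7 gives $\mathbb E[K\mid\mathcal P]\le7k+2$.

The overhead $K$ and the rate $W(w,H)$ are dependent. To separate them, let $\overline W$ be the maximum weighted sum rate of a network that contains all $2N$ channels. It is a function of $\mathcal P$. By (3),
$$W(w,H)\le\overline W\le W(w,H)+W(w,\tilde H).$$
It follows that
$$\mathbb E[K\,W(w,H)]\le\mathbb E[K\overline W]\le(14k+4)\,\mathbb EW(w,H).$$
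Theorem 6 gives $w\cdot D\ge(1-64ML/k)(1-\beta K)W(w,H)$. Hence
$$\mathbb E[w(t)\cdot D(t)]\ge\rho\,\mathbb EW(w(t),H(t)). \tag{10}$$

Each service rate is at most $\ln(1+\gamma)$, and the weights are at most $2N$ slots old. So $Q(t)-w(t)$ has uniformly bounded second moments. Squaring the queue recursion gives
$$\mathbb E\|Q(t+1)\|^2-\mathbb E\|Q(t)\|^2\le b_0+2\,\mathbb E\big[w(t)\cdot(A(t)-D(t))\big], \tag{11}$$
where $b_0$ does not depend on $t$. If $\lambda+\delta\mathbf 1\in\rho\Lambda_h$, then $w\cdot\lambda+\delta|w|\le\rho\,\mathbb EW(w,H)$ for every fixed $w$. By (10), the right side of (11) is then at most a constant minus $2\delta\,\mathbb E|Q(t)|$. Summing over $t$ proves stability.

For the stated $k$, we have $1-\rho\le60\sqrt{\beta ML}+18\beta$. Finally, $18\beta\le\sqrt{\beta ML}$ because $\sqrt\beta<1/61$. ∎

GDF can also be run separately on OFDM sub-bands that have their own power budgets and feedback. Inequality (10) adds over sub-bands, so a user's channels may be arbitrarily correlated across them.

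## VI. Performance with Correlated and Non-Stationary Channels

For arbitrary channels, the stale table may be useless. Running the protocol of [7] for each selection would multiply the overhead by $\log N$. We instead group the selections into passes and pay $\log N$ once per pass. This variant uses the values of $N$ and $L$.

A *stage* has parameters $V\ge F^*$ and $\theta\le1/48$, and consists of *passes*. A pass starts from $p$ with $|p|\le1$. The BS sets $p'=p$ and broadcasts $\theta$ together with
$$\mu=\Psi(p)+2\theta V,\qquad\tau=\frac{\theta^2V}{ML}.$$
User $n$ is a *candidate* if $\Gamma_n(p',\alpha)>\mu\alpha+\tau$ for some $\alpha\in[0,\theta]$. To *admit* it, the BS adds $\alpha e_n$ to $p'$ and broadcasts $(w_n,h_n,\alpha)$.

Admissions continue until $a:=|p'|-|p|\ge\theta$ or no candidate remains. The BS then sets $p\leftarrow p'/(1+a)$. The stage ends with the first pass in which $a<\theta$.

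**Lemma 9.** *A stage that starts with $F^*-F(p)=g$ has at most $2gML/(\theta^2V)$ admissions and at most $1+2g/(\theta^2V)$ passes. It ends with $F^*-F(p)\le12\theta V$.*

*Proof.* A pass with $j$ admissions has $a<2\theta$ and $F(p')-F(p)\ge\mu a+j\tau$. By Lemma 4 and $\Psi(p)\le V$, it raises $F(p)$ by at least
$$\frac{2\theta Va+j\tau-Va^2/2}{1+a}\ge\frac{\theta Va+j\tau}2 .$$
The total gain is at most $g$, and every pass but the last has $a\ge\theta$. This gives both counts.

No candidate remains after the last pass. Apply Lemma 5 at $p'$ with $m=\lceil L/\theta\rceil\le2L/\theta$. Since $\Psi(p')\ge\Psi(p)$, we obtain $F^*\le F(p')+11\theta V$. By concavity,
$$F(p')\le(1+a)F\Big(\frac{p'}{1+a}\Big)\le F\Big(\frac{p'}{1+a}\Big)+\theta V.\qquad∎$$

**Lemma 10.** *For any channels, a pass can be run with $O(\mathbb Ej+\log(2N))$ expected messages, where $j$ is its number of admissions.*

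*Proof.* Start with $q=2^{-\lceil\log_2N\rceil}$. In each round, the BS broadcasts $q$, and each candidate reports independently with probability $q$. If someone reports, the BS admits one reporter and halves $q$. After silence it doubles $q$, except that silence at $q=1$ shows that no candidate remains. The number $R$ of rounds is at most $2j+\lceil\log_2N\rceil+1$, which is bounded by Lemma 9.

Let $\xi_i$ be $q$ times the number of candidates in round $i$, and put $\xi_i=0$ for $i>R$. Then $\xi_1\le1$, and the expected number of reports is $\sum_i\mathbb E\xi_i$. Within a pass, $p'$ only grows, so the set of candidates only shrinks. Silence has probability at most $e^{-\xi_i}$. Hence
$$\mathbb E[\xi_{i+1}\mid\text{history before round }i]\le\frac{\xi_i}2+2\xi_ie^{-\xi_i}\le\frac{\xi_i}2+\mathbf 1_{\{i\le R\}} .$$
Summing gives $\sum_i\mathbb E\xi_i\le2+2\,\mathbb ER$. ∎

**Theorem 11.** *Let $0<\varepsilon<1$. For all weights and all channels with $\|h_n\|^2\le\gamma$, a randomized protocol finds $p$ with $|p|\le1$ and $F(p)\ge(1-\varepsilon)W(w,H)$. Its expected number of messages is at most*
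$$\bar K=O\Big(\frac{ML}\varepsilon+\Big(\frac1\varepsilon+\log(2ML)\Big)\log(2N)\Big).$$
*Suppose that $\rho=(1-\varepsilon)(1-\beta(\bar K+1))>0$. With the weights of Section IV, the protocol has two further properties.*

*(a) It supports $\rho\Lambda_h$ whenever $H(t)$ is i.i.d. over slots, with any dependence among users.*

*(b) It stabilizes any deterministic channel sequence and bounded deterministic arrival sequence for which there are $T\ge1$, $\delta>0$ and $\bar r(t)\in\mathcal R(H(t))$ such that*
$$\sum_{t=iT}^{(i+1)T-1}\big(A_n(t)-\rho\,\bar r_n(t)\big)\le-\delta\qquad\text{for all }n,i .$$

*Proof.* First find $U=\max_nw_n\ln(1+\|h_n\|^2)$. The maximum of $N$ distributed values can be found exactly with $O(\log(2N))$ expected broadcasts and reports [7, Algorithm 2 and Theorem 4.2]. If $U=0$, stop. Otherwise, Lemma 5 with $p=0$, $\mu=0$, $\tau=U$ and $m=\lceil6L\rceil$ gives
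$$U\le F^*\le42MLU .$$

Run a stage from $p=0$ with $V=42MLU$ and $\theta=1/48$. As long as a stage ends with $F(p)\le V/4$, halve $V$ and run another. Lemma 9 gives $F^*\le F(p)+V/4$, so the condition $V\ge F^*$ is preserved. There are $O(\log(2ML))$ such stages, and their values of $F^*/V$ sum to at most $2$. They use $O(ML)$ admissions and $O(\log(2ML))$ passes. At the end, $V<4F^*$.

Now keep $V$ fixed. As long as $\theta>\varepsilon/48$, halve $\theta$ and run a stage. Each of these stages starts with $g\le24\theta V$, so it has at most $48ML/\theta$ admissions and $1+48/\theta$ passes. The totals are $O(ML/\varepsilon)$ and $O(1/\varepsilon)$. The final gap is at most $12\theta V\le\varepsilon F^*$. Lemma 10 now gives $\bar K$.

Delivering the weights takes one more message per slot. Thus (10) holds, even conditionally on $w(t)$ and $H(t)$, and (a) follows as in Theorem 8. For (b), use $W(w(t),H(t))\ge w(t)\cdot\bar r(t)$ and sum (11) over the $i$th window. There, $w(t)$ and $Q(t)$ differ from $Q(iT)$ by a bounded amount. The drift over the window is at most a constant minus $2\delta\,\mathbb E|Q(iT)|$, which proves stability. ∎

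In particular, arbitrary correlation changes the bound by only a constant factor when $\log(2N)=O(ML/\log(2ML))$.

## VII. Limits of Dynamic Feedback

Put $B=\max\{M,C^{1/4}\}$. Write $H_{\mathcal T}$ for the network restricted to a set $\mathcal T$ of users.

**Lemma 12.** *There is an absolute constant $c\in(0,1)$ with the following property. For $\gamma\ge M$ and $1/B\le\eta\le1$, there are $N\ge cML/\eta$ nonzero channels with $\|h_n\|^2\le\gamma$, and positive weights $w$, such that*
$$W(w,H_{\mathcal T})\le(1-c\eta)\,W(w,H)\qquad\text{whenever }|\mathcal T|\le N/2 .$$

*Proof.* See Appendix A. ∎

**Theorem 13.** *There are absolute constants $c_1,\varepsilon_0>0$ such that the following hold for all $M$ and all $\gamma\ge M$. Policies may know the channel distributions and the arrival rates.*

*(a) Let $0<\varepsilon\le\varepsilon_0$. Some network with independent channels has an arrival vector in the interior of $(1-\varepsilon)\Lambda_h$ whose stabilization requires at least $c_1ML\min\{1/\varepsilon,B\}$ expected reports per slot, in upper time average. This holds even if $\beta=0$.*

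*(b) Let $1/B\le\sqrt{\beta ML}\le1$. In some network with independent channels, no policy supports $\rho\Lambda_h$ with $\rho>1-c_1\sqrt{\beta ML}$.*

*Proof.* Use the channels of Lemma 12 in every slot, and write $W=W(w,H)$. Constant channels are independent, and $\Lambda_h=\mathcal R(H)$ has nonempty interior. If $w\cdot\lambda$ exceeds the upper time average of $\mathbb E[w\cdot D(t)]$, then $\mathbb E[w\cdot Q(t)]$ grows linearly and the network is unstable.

(a) Take $\varepsilon_0=c/4$ and $\eta=\max\{4\varepsilon/c,1/B\}$. Choose $\lambda$ in the interior of $(1-\varepsilon)\Lambda_h$ with $w\cdot\lambda>(1-2\varepsilon)W$. Suppose that the average number of reports is at most $N/4$. By Markov's inequality, on average at least half of the slots have at most $N/2$ reports. The average weighted service is then at most $(1-c\eta/2)W\le(1-2\varepsilon)W$, so the network is unstable. Hence more than $N/4\ge cML/(4\eta)$ reports are needed.

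(b) Take $\eta=\sqrt{\beta ML}$. A slot with at most $N/2$ reports has $w\cdot D\le(1-c\eta)W$. Any other slot spends a fraction at least $\min\{1,\beta N/2\}\ge c\eta/2$ of its time on feedback. In both cases, $w\cdot D\le(1-c\eta/2)W$. ∎

Theorems 8 and 13 show that the worst-case loss from feedback is $\Theta(\sqrt{\beta ML})$ throughout the range in (b).

*Remark.* The converse survives if unreported users may be served. Replace each of the $N$ users by many copies. Each copy is independently on, with the original channel, with probability $\zeta$, and has channel zero otherwise. Let the BS choose any rates that are feasible when all copies are on. A copy receives its rate if it is on.

Give the users' random choices to the BS. It can then identify an on copy without a report only by asking that copy to report if it is off. Each failed test of this kind costs a report. So the probability that a slot has at most $N/2$ reports and a successful test is at most $N\zeta$. Untested copies contribute at most $\zeta W$ in expectation. The service bounds above therefore change by at most $(N+1)\zeta W$. Take $\zeta$ small, and then take enough copies that the expected full-CSI value is close to $W$.

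## VIII. Conclusion

For independent channels, the feedback needed to approach the capacity region of a multi-antenna downlink does not grow with the number of users. In the range covered by the converse, its worst-case order is $ML/\varepsilon$, and the worst-case throughput loss has order $\sqrt{\beta ML}$. Repeated threshold broadcasts attain both without statistics.

We have not determined the optimal order for $\varepsilon$ far below $1/B$, or the optimal dependence on $N$ for correlated channels. Quantized reports, linear precoding and delay are not treated here.

## Appendix A: Proof of Lemma 12

Both constructions arrange the users in layers $j=1,\dots,J$. Layer $j$ has weight $\sum_{i=j}^J\Delta_i$, for positive numbers $\Delta_i$. Hence
$$F(p)=\sum_{j=1}^J\Delta_j\ln\det(I+S^{(j)}),$$
where $S^{(j)}$ is the sum of $p_nh_nh_n^\dagger$ over layers $1,\dots,j$. Let $C_0$ be a sufficiently large absolute constant.

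### A. The case $C>C_0$ and $\eta\ge C^{-1/4}$

Put $J=\lfloor\ln C/(2\eta)\rfloor$ and $\ell_j=\sqrt C(1+\eta)^j$ for $0\le j\le J$. Then $\ell_J\le C$. Take $\Delta_j=1/\ell_j$. For each antenna $i$, layer $j$ has one user with channel $\sqrt{M(e^{\ell_j}-1)}\,e_i$. The SNR bound holds, and $N=MJ=\Omega(ML/\eta)$.

With equal powers, every diagonal entry of $I+S^{(j)}$ is at least $e^{\ell_j}/J$. Thus
$$W(w,H)\ge MJ\big(1-C^{-1/2}\ln J\big).$$
Now let $p$ be supported on $\mathcal T$, with total power $P_i$ on antenna $i$. The logarithm of the $i$th diagonal entry of $I+S^{(j)}$ is at most $\ell_j+MP_i$. If user $(i,j)$ is missing from $\mathcal T$, it is at most $\ell_{j-1}+MP_i$. At least $MJ/2$ users are missing, and $1-\ell_{j-1}/\ell_j\ge\eta/2$. Therefore
$$W(w,H_{\mathcal T})\le MJ\big(1+C^{-1/2}-\eta/4\big).$$
Since $J\le C^{1/4}\ln C$, a large $C_0$ ensures that $C^{-1/2}(1+\ln J)\le\eta/16$. The ratio of the two bounds is then at most $1-\eta/8$.

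### B. The remaining cases

If $C>C_0$, then $1/M\le\eta<C^{-1/4}$, and we take $J=\lfloor C^{1/4}\rfloor$. If $C\le C_0$, we take $J=1$. In that case we may also assume $\eta\ge1/M$: otherwise $\eta\ge C_0^{-1/4}$, and the instance for $\eta=1$ works with a smaller $c$. In both cases,
$$J\le1/\eta\le M,\qquad s_J:=\sum_{j\le J}\frac1j=\Omega(L).$$

*Construction.* Use only $M'$ antennas, where $M'$ is the largest power of two not exceeding $M$. Let $d_j$ be the largest power of two not exceeding $1/(\eta j)$, and put $q_j=d_j+1$.

For layer $j$, split $\mathbb C^{M'}$ into orthogonal blocks of dimension $d_j$. Identify each block isometrically with the sum-zero subspace of $\mathbb C^{q_j}$. In each block, create one user for each pair $a<b$, with direction $u=(e_a-e_b)/\sqrt2$ and channel $\sqrt{g_j}\,u$.

Layer $j$ has $M'q_j/2$ users, and their matrices $uu^\dagger$ sum to $(q_j/2)I$. In particular,
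$$N\ge\frac{M's_J}{4\eta}=\Omega(ML/\eta).$$
Choose
$$\Delta_j=j^{-2},\qquad\mu=M'\sum_j\Delta_j(1-2^{-j}),\qquad g_j=\frac{\mu}{\sum_{i\ge j}\Delta_i2^{-i}} .$$
If $J=1$, then $g_1=M'\le\gamma$. Otherwise $g_j\le2MJ^22^J\le M(e^C-1)=\gamma$, since $C_0$ is large.

Divide power $M'2^{j-1}/g_j$ equally within layer $j$. By the choice of $\mu$, these powers sum to one. They give $I+S^{(j)}=2^jI$, so
$$W(w,H)\ge V:=M's_J\ln2 .$$

*A dual bound.* Let $m_j$ users of layer $j$ be missing from $\mathcal T$, and put $m=\sum_jm_j\ge N/2$. In each block, take the adjacency matrix of the missing pairs and compress it to the sum-zero subspace. Let $G_j$ be the direct sum of these matrices. Then
$$\operatorname{tr}G_j=-2m_j/q_j,\qquad\|G_j\|_F^2\le2m_j,\qquad\|G_j\|_{\rm op}\le d_j,$$
and $u^\dagger G_ju=0$ for every retained user of layer $j$. With $\theta=1/20$ and $G_{J+1}=0$, define
$$Z_j=-\frac{\theta\eta}{j2^j}G_j,\qquad Y_j=\frac{2^j}{\Delta_j}(Z_j-Z_{j+1})=-\theta\eta j\Big(G_j-\frac{j}{2(j+1)}G_{j+1}\Big).$$
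Since $\eta jd_j\le1$, we have $\|Y_j\|_{\rm op}\le3\theta/2<1/2$. So $A_j=2^{-j}(I+Y_j)$ is positive definite. By telescoping,
$$\sum_{i\ge j}\Delta_iA_i=(\mu/g_j)I+Z_j .$$
Every retained channel $h$ of layer $j$ therefore satisfies $h^\dagger(\sum_{i\ge j}\Delta_iA_i)h=\mu$.

Apply (2) in dimension $M'$ to $I+S^{(j)}$ and $A_j$, and use $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$. This gives
$$\begin{aligned}
W(w,H_{\mathcal T})&\le\mu+\sum_j\Delta_j\big(\operatorname{tr}A_j-M'-\ln\det A_j\big)\\
&\le V-\sum_j\Delta_j(1-2^{-j})\operatorname{tr}Y_j+\sum_j\Delta_j\|Y_j\|_F^2 .
\end{aligned}$$
By summation by parts and $q_j\le2/(\eta j)$, the first sum in the last line equals
$$\sum_j2^{j-1}\operatorname{tr}Z_j=\theta\eta\sum_j\frac{m_j}{jq_j}\ge\frac{\theta\eta^2m}2 .$$
With $m_{J+1}=0$, the second sum is at most $\theta^2\eta^2\sum_j(4m_j+m_{j+1})\le5\theta^2\eta^2m$. Hence
$$W(w,H_{\mathcal T})\le V-\frac{\eta^2m}{80}\le V-\frac{\eta M's_J}{640}\le\Big(1-\frac\eta{640}\Big)W(w,H).\qquad∎$$
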